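# Global minimization on a box when the weak subgradient estimate fails for few sign vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite difference estimate of a weak subgradient proposed by Dinc Yalcin and Kasimbeyli depends on a freely chosen sign vector. Call this vector valid for a Lipschitz function on an $n$-dimensional box if, for a vanishing difference step and a suitable scalar component, the estimate is a weak subgradient almost everywhere. This paper asks how well a function with at most $N$ invalid sign vectors can be minimized, where $2\le N<2^n$. The answer depends on the largest integer $k$ with $2\sum_{i<k}\binom{n-1}{i}\le N$. A randomized weak subgradient method reaches expected error $O(\sqrt{k/n})$, relative to the range of the function, from polynomially many function values. Improving this error by a sufficiently large constant factor takes $\exp(\Omega(k))$ local queries. In fixed dimension, the number of values needed for relative error $\varepsilon\to0$ is of order $\varepsilon^{-k}$, up to one logarithmic factor. In particular, polynomially many values give a vanishing relative error if and only if $\log N=o(n)$.

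**Keywords** weak subgradient · discrete gradient · nonconvex optimization · directional convexity · oracle complexity

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60 · 26B25

## 1 Introduction

We consider the problem

$$f^*=\min_{x\in\mathbb X}f(x),\qquad \mathbb X=[-1,1]^n,\quad n\ge2, \tag{1}$$

where $f$ is Lipschitz. Any other box reduces to this one by translating and scaling the variables. Put $R=\max_{\mathbb X}f-f^*$. As in [17], the *relative error* of a point $x$ is $(f(x)-f^*)/R$.

Weak subgradients were introduced by Azimov and Gasimov [2]. They are pairs $(v,c)$ describing cones that support the graph of $f$. Dinc Yalcin and Kasimbeyli [10] based a projected method on them. For diminishing stepsizes and scalar components at most $c$, their error bound is $c$ times the diameter of $\mathbb X$. To compute the pairs, they add $ce$ to a discrete gradient in the sense of [3], where $e\in\{-1,1\}^n$ is arbitrary.

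This estimate is justified in [10] under hypotheses that include $f(y)-f(x)\ge f'(x;y-x)$ for all $y$. Imposed at every $x$, that condition forces $f$ to be convex. For a nonconvex function, some sign vectors may still work throughout the box while others fail. We ask what the *number* of failing sign vectors says about the difficulty of (1).

We show that $e$ is valid exactly when $f$ is convex along the directions in the orthant of $e$. Two extreme cases are therefore familiar. If all sign vectors are valid, then $f$ is convex. If $(1,\dots,1)$ is valid, then $-f$ is up-concave, as are the continuous objectives of DR-submodular maximization. For those objectives, a greedy argument gives the ratio $1/\mathrm e$ [6], and the optimal ratio on a box is $1/2$ [12, 15]; see [1] for recent progress under constraints. All these guarantees correspond to a constant relative error.

We know of no result for the range between the two extremes. Methods for approximately convex functions, such as [4], assume uniform closeness to a convex function and lose a dimensional factor. Vavasis [17] treats quadratic functions with few negative eigenvalues. The closest structural result is the eigenvalue bound of Blekherman, Dey, Shu and Sun [7] for matrices whose principal submatrices of a given size are all positive semidefinite.

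Let $\mathcal F(n,N)$ be the class of Lipschitz functions on $\mathbb X$ with at most $N$ invalid sign vectors. Throughout, $2\le N<2^n$, and $k\in\{1,\dots,n-1\}$ is defined by

$$N_k\le N<N_{k+1},\qquad N_k=2\sum_{i=0}^{k-1}\binom{n-1}{i}. \tag{2}$$

Here $N_k$ is Schläfli's count of the orthants met by a generic $k$-dimensional subspace (see [9]). Standard binomial estimates give

$$2^k\le N<2(3n/k)^k. \tag{3}$$

We prove three results for this class.

- A randomized weak subgradient method has expected relative error at most $64\sqrt{k/n}$ after $O(n^5/k^2)$ function values (Theorem 3). Neither bound involves the Lipschitz constant, and the method need not know which sign vectors are valid.
- Reaching relative error $\sqrt{k/n}/200$ with a fixed positive probability takes $\exp(\Omega(k))$ local queries in the worst case (Theorem 4). Thus the order $\sqrt{k/n}$ is optimal for polynomially many queries whenever $k/\log n\to\infty$.
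- For fixed $n$ and small $\varepsilon$, the worst-case cost of relative error $\varepsilon$ lies between constant multiples of $\varepsilon^{-k}$ and $\varepsilon^{-k}\log(1/\varepsilon)$ (Theorem 5).

Section 2 characterizes valid sign vectors. Section 3 constructs weak subgradients with a small scalar component for an average of $f$. Section 4 gives the method and its convergence analysis. Section 5 proves the complexity bounds, and Section 6 concludes.

## 2 Weak Subdifferential and Valid Sign Vectors

We first recall the objects of [2, 10]. The Euclidean norm is $\|\cdot\|$, and $[n]=\{1,\dots,n\}$.

**Definition 1** A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a weak subgradient of $f$ at $x$ on a set $Y$, for the norm $\|\cdot\|_p$, if

$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|_p\qquad\text{for all }y\in Y.$$

Let $G=\{-1,1\}^n$. For $e\in G$ and $\alpha\in(0,1]$, put $e^0=0$ and $e^j=(\alpha e_1,\dots,\alpha^je_j,0,\dots,0)$. Given $\lambda>0$, Algorithm 1 of [10] returns $(w(x)+ce,\,c)$, where

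$$w_j(x)=\frac{f(x+\lambda e^j)-f(x+\lambda e^{j-1})}{\lambda\alpha^je_j},\qquad j\in[n]. \tag{4}$$

Its derivation uses the $\ell_1$ norm. The output need not be a weak subgradient.

**Counterexample 1** For the spiral function at $(2,0)$, Example 2 of [10] obtains $v=(29.5367,-10.2806)$ and $c=10$. At $(5,0)$ the resulting cone has height about $66.65$, whereas the function has value about $23.11$.

At interior points of differentiability, $w(x)\to\nabla f(x)$ as $\lambda\to0$. This leads to the following definition.

**Definition 2** A vector $e\in G$ is *valid* for $f$ if, for almost every $x\in\mathbb X$, there is $c\ge0$ such that $(\nabla f(x)+ce,c)$ is a weak subgradient at $x$ on $\mathbb X$ for the $\ell_1$ norm.

Call $h$ a *convex direction* if $f$ is convex on every segment of $\mathbb X$ parallel to $h$. The zero vector counts as a convex direction. Put $K_e=\{h: e_jh_j\ge0\text{ for all }j\}$.

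**Theorem 1** *Let $f$ be $L$-Lipschitz for the $\ell_1$ norm. Then $e$ is valid if and only if every $h\in K_e$ is a convex direction. In that case $c=L$ works at every interior point of differentiability.*

*Proof* Let $e$ be valid. Since $\langle e,h\rangle=\|h\|_1$ on $K_e$, almost every $x$ satisfies

$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle\qquad(h\in K_e,\ x+h\in\mathbb X).$$

A mollification $g$ of $f$ satisfies the same inequality everywhere on a slightly smaller box. Taylor's formula gives $h^{\top}\nabla^2g\,h\ge0$ there. Passing to the limit shows that $h$ is a convex direction of $f$.

Conversely, let $x+h\in\mathbb X$. Write $h=h'+h''$ with disjoint supports, $h'\in K_e$ and $h''\in-K_e$. Then $x+h'\in\mathbb X$, and

$$f(x+h)\ge f(x)+\langle\nabla f(x),h'\rangle-L\|h''\|_1\ge f(x)+\langle\nabla f(x),h\rangle-2L\|h''\|_1.$$

It remains to note that $2\|h''\|_1=\|h\|_1-\langle e,h\rangle$. □

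In particular, $e$ and $-e$ are valid together.

**Illustrative Example 1** Let $1\le r\le n/2$ and $f(x)=\|x\|^2-(\sum_jx_j)^2/(n-r)$; compare [7]. If $e$ has $p$ positive entries, the maximum of $(\sum_jh_j)^2/\|h\|^2$ on $K_e$ is $\max\{p,n-p\}$. Hence $f$ has exactly $2\sum_{i<r}\binom ni$ invalid sign vectors. Adding a convex function, or taking the maximum with one, creates no new ones.

The next lemma replaces the Lipschitz constant by the range.

**Lemma 1** *Suppose that $f$ has a valid sign vector.*

*(a) $f((1-s)x+sy)\le f(x)+2sR$ for $x,y\in\mathbb X$ and $s\in[0,1]$.*

*(b) $f$ is convex in each variable. For $0<s<1$, it is $R/s$-Lipschitz in each variable on $(1-s)\mathbb X$.*

*(c) If $f$ is $C^1$ and $z,z+d\in\mathbb X$, then*

$$\int_0^1(1-t)\sum_j|d_j\,\partial_jf(z+td)|\,dt\le5R.$$

*Proof* By Theorem 1, every vector is a sum of two convex directions with disjoint supports.

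(a) Split $y-x=h'+h''$ in this way. Both $x+h'$ and $x+sh'+h''$ lie in $\mathbb X$. Hence each of the steps from $x$ to $x+sh'$ to $x+sh'+sh''$ increases $f$ by at most $sR$.

(b) Each coordinate vector lies in $K_e$ or $-K_e$. The bound is the usual one for a bounded convex function of one variable.

(c) Put $z_t=z+td$ and $a_j=d_j\partial_jf(z_t)$. Let $h$ agree with $d$ where $a_j>0$ and vanish elsewhere, and split $h=h'+h''$. The points $z_t+(1-t)h'$ and $z_t+(1-t)h''$ lie in $\mathbb X$. The two tangent inequalities give $(1-t)\sum_j(a_j)_+\le2R$. Finally,

$$\sum_j|a_j|=2\sum_j(a_j)_+-\frac{d}{dt}f(z_t),\qquad-\int_0^1(1-t)\frac d{dt}f(z_t)\,dt=f(z)-\int_0^1f(z_t)\,dt\le R.\quad□$$

### 2.1 Convexifying sets

Call $S\subseteq[n]$ *convexifying* if every vector vanishing on $S$ is a convex direction. Equivalently, $f$ is convex whenever the variables in $S$ are fixed. Supersets of convexifying sets are convexifying.

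A family $B\subseteq G$ *strongly shatters* $S$ if it contains $2^{|S|}$ vectors that agree outside $S$. The reverse Sauer inequality states that $B$ strongly shatters at most $|B|$ sets [8]. It has the following consequence.

**Lemma 2** *If $f\in\mathcal F(n,N)$, then at most $N$ subsets of $[n]$ are not convexifying, and some set of $k$ indices is convexifying.*

*Proof* If $S$ is not convexifying, some nonconvex direction $h$ vanishes on $S$. We may assume $h_n\ge0$. For $j\notin S$, put $e_j=1$ if $h_j\ge0$ and $e_j=-1$ otherwise. Every completion of $e$ has $h\in K_e$ and is therefore invalid. Thus the invalid vectors strongly shatter $S$, which proves the first assertion.

If $n\notin S$, all these completions have $e_n=1$. There are at most $N/2<\sum_{i\le k}\binom{n-1}i$ invalid vectors with $e_n=1$. Hence some subset of $[n-1]$ with at most $k$ elements is convexifying. □

## 3 Weak Subgradients of the Averaged Function

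In this section $f\in\mathcal F(n,N)$, $n\ge4096k$ and $m=\lfloor n/2\rfloor$. The following lemma bounds the negative curvature of $f$ by the diagonal of its Hessian. An inequality of this type with the whole diagonal follows by scaling from [7, Corollary 1] when all sets of a given size are convexifying. We must allow exceptional sets, and we need to use only a prescribed half of the diagonal.

**Lemma 3** *Suppose that $f$ is $C^2$, and let $H$ be its Hessian at an interior point. For every $I\subset[n]$ with $|I|=m$ and every $d\in\mathbb R^n$,*

$$d^{\top}Hd\ge-\theta\sum_{j\in I}H_{jj}d_j^2,\qquad\text{where }\ \theta=\frac{6k}{m-6k-1}\le\frac{12.1\,k}{n}.$$

*Proof* Put $\ell=6k$ and $q=n/k$. By (3), $n\le(3q)^k$ and $q\ge4096$,

$$\binom m2N<(3q)^{3k}\le(q/13)^{6k}\le(m/\ell)^\ell\le\binom m\ell. \tag{5}$$

Associate with each $\ell$-subset of $I$ the indicator vector of the pairs it contains. These vectors lie in an affine hyperplane of $\mathbb R^{\binom m2}$. By Carathéodory's theorem, their mean is a convex combination of at most $\binom m2$ of them.

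Apply one uniformly random permutation of $I$ to the selected sets. The mean is unchanged, and each set becomes uniformly distributed. By Lemma 2, (5) and the union bound, some permutation makes all the selected sets convexifying.

We obtain a random convexifying $\ell$-set $S\subset I$ with the same pair probabilities as a uniform $\ell$-set. Summing over pairs shows that the probabilities of single indices also agree. For distinct $i,j\in I$, therefore,

$$p_1=\mathbb P(j\notin S)=\frac{m-\ell}m,\qquad p_2=\mathbb P(i,j\notin S)=p_1\frac{m-\ell-1}{m-1}\le p_1^2.$$

Since $p_2\le p_1^2$, there is a real random variable $\zeta$, independent of $S$, with $\mathbb E\zeta=1/p_1$ and $\mathbb E\zeta^2=1/p_2$. Define $h_j=d_j$ outside $I$, $h_j=\zeta d_j$ on $I\setminus S$, and $h_j=0$ on $S$.

Then $\mathbb Eh_ih_j=d_id_j$ unless $i=j\in I$. In that case $\mathbb Eh_j^2=(p_1/p_2)d_j^2=(1+\theta)d_j^2$. Since $h$ is always a convex direction, $\mathbb E\,h^{\top}Hh\ge0$, which is the asserted inequality. The bound on $\theta$ follows from $m-6k-1\ge n/2-7.5k$. □

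Let $U$ be uniform on $\mathbb X$. For $0<\sigma<1/2$, define

$$f_\sigma(x)=\mathbb Ef(x+\sigma U)\quad\text{on }(1-\sigma)\mathbb X,\qquad\mathbb X_\sigma=(1-2\sigma)\mathbb X.$$

The function $f_\sigma$ is $C^1$, because $2\sigma\,\partial_jf_\sigma(x)$ is the difference of the averages of $f$ over two opposite facets of $x+\sigma\mathbb X$.

The next theorem is the main estimate. It holds for the $\ell_\infty$ norm, in which the box has diameter 2 in every dimension.

**Theorem 2** *Let $f\in\mathcal F(n,N)$, $n\ge4096k$ and $0<\sigma<1/2$. At every $x\in\mathbb X_\sigma$, the pair*

$$\Big(\nabla f_\sigma(x),\ \frac{121\,kR}{n\sigma}\Big)$$

*is a weak subgradient of $f_\sigma$ on $\mathbb X_\sigma$ for the $\ell_\infty$ norm.*

*Proof* We may assume that $f$ is smooth. Indeed, let $\rho$ be a smooth probability density supported in the interior of $\mathbb X$. The smooth functions $\int f((1-\delta)x+\delta u)\rho(u)\,du$ retain all convex directions of $f$ and have range at most $R$. They converge uniformly to $f$ as $\delta\to0$, so their averages and the gradients of those averages converge too.

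Let $y\in\mathbb X_\sigma$, $d=y-x$ and $z_t=x+td+\sigma U$. Let $I(U)$ consist of the $m$ indices with the smallest $|U_j|$, and let $M$ be the $m$-th smallest of these numbers. We claim that, for all $j$ and $t\in[0,1]$,

$$\sigma\,\mathbb E\big[\mathbf 1_{j\in I(U)}\,\partial_{jj}f(z_t)\big]\le\mathbb E\,\frac{|\partial_jf(z_t)|}{1-M}. \tag{6}$$

Fix the coordinates $U_i$ with $i\ne j$, and let $\mu$ be the $m$-th smallest of their absolute values. Apart from ties, $j\in I(U)$ exactly when $|U_j|<\mu$. Moreover, $M=\mu$ when $|U_j|>\mu$. The function $\varphi(U_j)=\partial_jf(z_t)$ is nondecreasing by Lemma 1(b). Hence

$$\sigma\int_{-\mu}^{\mu}\partial_{jj}f(z_t)\,dU_j=\varphi(\mu)-\varphi(-\mu)\le\frac1{1-\mu}\int_{\mu<|u|<1}|\varphi(u)|\,du.$$

Integrating over the other coordinates proves (6).

Now apply Taylor's formula, Lemma 3 with $I=I(U)$, inequality (6) and Lemma 1(c):

$$\begin{aligned}
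f_\sigma(y)-f_\sigma(x)-\langle\nabla f_\sigma(x),d\rangle
&=\mathbb E\int_0^1(1-t)\,d^{\top}\nabla^2f(z_t)\,d\;dt\\
&\ge-\frac\theta\sigma\,\mathbb E\Big[\frac1{1-M}\int_0^1(1-t)\sum_jd_j^2|\partial_jf(z_t)|\,dt\Big]\\
&\ge-\frac{5\theta R}\sigma\,\|d\|_\infty\,\mathbb E\frac1{1-M}.
\end{aligned}$$

The variable $M$ has the $\mathrm{Beta}(m,n-m+1)$ distribution, so $\mathbb E(1-M)^{-1}=n/(n-m)\le2$. Since $10\theta\le121k/n$, the theorem follows. □

## 4 Randomized Weak Subgradient Method

Theorem 2 suggests running the method of [10] on $f_\sigma$. We evaluate (4) at a random nearby point, omit the term $ce$, and project onto $\mathbb X_\sigma$. Finite differences at a random point of a cube are used for convex functions in [13]. The stepsize is a scalar form of the adaptive rule in [11].

**Algorithm 1** Randomized weak subgradient method.

1. If $n<4096k$, return $0$.
2. Set $\sigma=8\sqrt{k/n}$, $\lambda=\sigma^3/(64n^2)$, $T=\lceil3n^4/k^2\rceil$ and $x_1=0$. Take $\alpha=1$ and any $e\in G$.
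3. For $t=1,\dots,T$:
   - Draw $U_t$ uniformly from $\mathbb X$, independently of the past, and put $z_t=x_t+\sigma U_t$.
   - Compute $g_t=w(z_t)$ by (4), and put $W_t=(\sum_{s\le t}\|g_s\|^2)^{1/2}$.
   - Set $x_{t+1}=\mathcal P_{\mathbb X_\sigma}[x_t-\gamma_tg_t]$, where $\mathcal P$ is the Euclidean projection and $\gamma_t=2\sqrt n/W_t$. If $W_t=0$, set $x_{t+1}=x_t$.
4. Return the point $z_t$ with the smallest value of $f$.

### 4.1 Convergence analysis

**Theorem 3** *For every $f\in\mathcal F(n,N)$, Algorithm 1 uses $O(n^5/k^2)$ function values, and its output $\hat x$ satisfies*

$$\mathbb Ef(\hat x)-f^*\le64\sqrt{k/n}\;R.$$

*Proof* The bound is trivial for $n<4096k$, so assume $n\ge4096k$. Then $\sigma\le1/8$ and $\lambda\le\sigma/2$. All evaluations take place in $(1-\sigma/2)\mathbb X$. By Lemma 1(b), the partial derivatives there, and the coordinates of $g_t$, are at most $2R/\sigma$ in absolute value.

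Let $x^*$ solve (1), and put $y=(1-2\sigma)x^*$. Lemma 1(a) with $s=2\sigma$ gives

$$f_\sigma(y)\le f^*+4\sigma R. \tag{7}$$

We next bound the bias of $g_t$. Given $x_t$, the expectation of its $j$-th coordinate is a difference quotient of $f_\sigma$. It therefore equals $\partial_jf_\sigma(x')$ for some $x'$ with $\|x'-x_t\|_\infty\le\lambda$. The uniform distributions on $x'+\sigma\mathbb X$ and $x_t+\sigma\mathbb X$ have total variation distance at most $n\lambda/(2\sigma)$. Thus $|\partial_jf_\sigma(x')-\partial_jf_\sigma(x_t)|\le2n\lambda R/\sigma^2$, and

$$\mathbb E\langle\nabla f_\sigma(x_t)-g_t,\,x_t-y\rangle\le\frac{4n^2\lambda R}{\sigma^2}=\frac{\sigma R}{16}. \tag{8}$$

Iterations with $W_t=0$ have $g_t=0$. For the others, nonexpansiveness of the projection gives

$$2\gamma_t\langle g_t,x_t-y\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\gamma_t^2\|g_t\|^2.$$

The stepsizes are nonincreasing, $\|x_t-y\|^2\le4n$, and $\|g_t\|^2/W_t\le2(W_t-W_{t-1})$. Dividing by $2\gamma_t$ and summing, we obtain

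$$\frac1T\sum_{t=1}^T\langle g_t,x_t-y\rangle\le\frac{3\sqrt n\,W_T}T\le\frac{6nR}{\sigma\sqrt T}\le\frac{\sigma R}{16}. \tag{9}$$

Finally, Theorem 2 gives

$$\mathbb Ef(z_t)=\mathbb Ef_\sigma(x_t)\le f_\sigma(y)+\mathbb E\langle\nabla f_\sigma(x_t),x_t-y\rangle+\frac{242\,kR}{n\sigma}.$$

Averaging over $t$ and using (7)–(9) yields

$$\mathbb Ef(\hat x)-f^*\le\Big(\frac{33}8\sigma+\frac{242\,k}{n\sigma}\Big)R=63.25\sqrt{k/n}\;R.$$

Each iteration uses $n+1$ values. □

## 5 Complexity Results

A *local query* at $x\in\mathbb X$ is one whose answer is the same for any two functions that agree near $x$. Function values, derivatives and Clarke subdifferentials are examples. The exact weak subdifferential is not, since it depends on $f$ over the whole box. Our lower bounds hold for adaptive randomized methods using local queries.

Both constructions hide a dent in a convex function. Hiding a perturbation is classical [14], and the use of concentration to conceal a sign vector follows [12]. Perturbations along a direction of small curvature also appear in [5]. Here we must in addition control the orthants in which the dent destroys convexity.

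For $\tau>0$, let $\psi_\tau(r)=r^2/(2\tau)$ if $0\le r\le\tau$, and $\psi_\tau(r)=r-\tau/2$ if $r\ge\tau$.

**Lemma 4** *Let $P$ be an orthogonal projection, $A$ an invertible matrix, $z\in\mathbb R^n$ and $b,\tau>0$. Put*

$$\beta(u)=\big(1-\|A(u-z)\|^2\big)_+^2.$$

*Suppose that $\Phi$ is convex on $\mathbb R^n$, and that $\Phi(u)-\|Pu\|^2/(2\tau)$ is affine on the support of $\beta$. Then $\Phi-b\beta$ is convex along every direction $h$ with $8b\tau\|Ah\|^2\le\|Ph\|^2$.*

*Proof* The function $\beta$ is $C^1$. Inside its support, its second derivative along $h$ is at most $8\|Ah\|^2$, while that of $\Phi$ is $\|Ph\|^2/\tau$. The support divides a line parallel to $h$ into at most three intervals, and $\Phi-b\beta$ is convex on each. Its derivative cannot jump downward at their endpoints, because $\Phi$ is convex and $\beta$ is $C^1$. □

### 5.1 Lower bound in high dimension

The following theorem shows that the order of the error in Theorem 3 cannot be improved cheaply.

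**Theorem 4** *For every method making at most $Q$ local queries, there is $f\in\mathcal F(n,N)$ on which the probability of relative error at most $\sqrt{k/n}/200$ does not exceed*

$$2(Q+1)\exp(-2^{-16}k).$$

*Proof* Put $r=\lceil k/2\rceil$, $\eta=\sqrt{r/n}$ and $a=1/128$. For $o\in G$, let $\omega=o/\sqrt n$, and let $P$ be the projection onto $\omega^\perp$. Define the convex function

$$\Phi_o(u)=\max\Big\{\langle p,u\rangle-\frac\eta2\|p\|^2:\ \|p\|\le1,\ |\langle p,\omega\rangle|\le a\eta\Big\}.$$

Without the last constraint, the maximum is $\psi_\eta(\|u\|)$, attained at $p=u/\max\{\eta,\|u\|\}$. In particular, $0\le\Phi_o(u)\le\psi_\eta(\|u\|)$.

Take $\beta$ as in Lemma 4, with $z=\omega$ and $Ah=2\langle h,\omega\rangle\omega+2Ph/\eta$. Set

$$f_o(x)=\Phi_o(u)-\frac\eta{64}\beta(u),\qquad u=x/\sqrt n.$$

*Range.* On the support of $\beta$ we have $\langle u,\omega\rangle\ge1/2$ and $\|Pu\|\le\eta/2$. There the maximizer is $p=Pu/\eta+a\eta\omega$, so

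$$\Phi_o(u)=\frac{\|Pu\|^2}{2\eta}+a\eta\langle u,\omega\rangle-\frac{a^2\eta^3}2. \tag{10}$$

Hence $f_o(o)\le-\eta/128$. Also $-\eta/64\le f_o\le1-\eta/2$ on $\mathbb X$, so $R\le1$. Every point with $f_o\ge0$ therefore has relative error at least $\eta/128>\sqrt{k/n}/200$.

*Invalid vectors.* Suppose that $e$ differs from each of $o$ and $-o$ in at least $r$ places, and let $h\in K_e$. At least $r$ of the products $o_jh_j$ are nonpositive, and at least $r$ are nonnegative. The Cauchy–Schwarz inequality gives $|\langle h,o\rangle|\le\sqrt{n-r}\,\|h\|$, that is, $\|Ph\|\ge\eta\|h\|$.

Consequently $\|Ah\|^2\le8\|Ph\|^2/\eta^2$. By (10) and Lemma 4, with $\tau=\eta$ and $b=\eta/64$, the direction $h$ is convex. So $e$ is valid, and the number of invalid vectors is at most

$$2\sum_{i<r}\binom ni=2\sum_{i\le r-1}\binom{n-1}i+2\sum_{i\le r-2}\binom{n-1}i\le N_k.$$

The last step uses $\binom{n-1}i\le\binom{n-1}{k-1-i}$ and $k-1-i\ge r$ for $0\le i\le r-2$. Thus $f_o\in\mathcal F(n,N)$.

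*Indistinguishability.* Put $\bar f(x)=\psi_\eta(\|x\|/\sqrt n)\ge0$. If $x=0$, or if $x\in\mathbb X$ satisfies $|\langle x,\omega\rangle|<a\eta\|x\|$, then $f_o=\bar f$ near $x$. For fixed $x$ and uniform $o$, Hoeffding's inequality shows that this fails with probability at most

$$2\exp(-a^2r/2)\le2\exp(-2^{-16}k).$$

Fix the random choices of the method and run it on $\bar f$. Its queries and output form a set of at most $Q+1$ points independent of $o$. If $f_o=\bar f$ near all of them, the run on $f_o$ is identical and ends at a point with $f_o\ge0$. The union bound, followed by averaging over the random choices, gives an $o$ with the required property. □

**Corollary 1** *Let $2\le N(n)<2^n$. Some randomized method using polynomially many function values has worst-case expected relative error tending to zero on $\mathcal F(n,N(n))$ if and only if $\log N(n)=o(n)$.*

*Proof* By (3), the condition is equivalent to $k=o(n)$. If it holds, apply Theorem 3. Otherwise $k/n$ is bounded away from zero along a subsequence, and Theorem 4 applies. □

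For example, take $N=\lfloor2^{n/100}\rfloor$ with $n$ large. A random sign vector is then valid with probability at least $1-2^{-0.99n}$. Nevertheless, some fixed relative accuracy requires exponentially many queries.

**Remark 1** Theorems 3 and 4 also hold for the class of Lipschitz functions that are convex in every $n-k$ variables, which is the nonlinear analogue of the class in [7]. For $n\ge4096k$, the splitting needed in Lemma 1 comes from dividing the coordinates into two halves, and Lemma 3 holds with $S$ uniform. The functions $f_o$ belong to this class, since $\|Ph\|\ge\eta\|h\|$ whenever $h$ has $r$ zero coordinates.

### 5.2 High accuracy in fixed dimension

We use the following known fact [14, 16]. A continuous convex function on a box of fixed dimension can be minimized deterministically to relative error $\varepsilon\le1/2$ from $O(\log(1/\varepsilon))$ values.

The next theorem shows that the exponent of the complexity increases by one exactly at each number $N_k$.

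**Theorem 5** *There are positive constants $a_n,b_n$ such that the following holds for all sufficiently small $\varepsilon$, depending on $n$.*

*(a) A deterministic method reaches relative error $\varepsilon$ on every $f\in\mathcal F(n,N)$ from at most $b_n\varepsilon^{-k}\log(1/\varepsilon)$ function values.*

*(b) A method that reaches relative error $\varepsilon$ with probability at least $1/2$ on every $f\in\mathcal F(n,N)$ needs at least $a_n\varepsilon^{-k}$ local queries in the worst case.*

*Proof* (a) We place a grid on the nonconvex variables, as in [17]. Take a grid of $[-1,1]$ with mesh at most $\varepsilon/2$ that contains the endpoints. For every $k$-set $S$ and every assignment of grid values to its variables, run the convex method on the remaining variables with accuracy $\varepsilon/2$. Stop any run that fails or exceeds its budget, and return the best point found.

By Lemma 2, one of the sets $S$ is convexifying. The box $(1-\varepsilon/4)x^*+(\varepsilon/4)\mathbb X$ has side $\varepsilon/2$, so it meets one of the slices belonging to $S$. By Lemma 1(a), the minimum on that slice is at most $f^*+\varepsilon R/2$. The corresponding run returns a value at most $f^*+\varepsilon R$.

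(b) Let $V=\{(p(1),\dots,p(n)):p\text{ is a polynomial of degree less than }k\}$. This subspace has dimension $k$. Let $P$ be the projection onto $V^\perp$.

Suppose that the sequence $e$ has at least $k$ sign changes, and choose $k+1$ indices on which it alternates. The $k$-th divided difference of $p$ on these indices is zero, and its coefficients alternate in sign. If the vector of values of $p$ lies in $K_e$, all terms of this difference have the same weak sign. They must all vanish, so $p=0$.

Thus $K_e\cap V=\{0\}$. By compactness, there is $\kappa\in(0,1]$, depending only on $n$, with $\|Ph\|\ge\kappa\|h\|$ on all these orthants. Exactly $N_k$ sign vectors have fewer than $k$ sign changes.

For $0<\tau\le1$ and $z$ in the unit ball of $V$, define

$$f_z(x)=\psi_\tau(\|Px\|)-\frac{\kappa^2\tau}8\Big(1-\frac{\|x-z\|^2}{\tau^2}\Big)_+^2.$$

Lemma 4, with $Ah=h/\tau$, shows that $f_z\in\mathcal F(n,N)$. Its minimum is $-\kappa^2\tau/8$, and its range is at most $\sqrt n+1$. It is nonnegative outside the closed ball of radius $\tau$ about $z$. Take $\tau=16(\sqrt n+1)\varepsilon/\kappa^2$. Then every point of relative error at most $\varepsilon$ lies in that ball.

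A maximal $3\tau$-separated subset of the unit ball of $V$ has at least $(3\tau)^{-k}$ points, and the corresponding closed balls are disjoint. Choose $z$ uniformly from this subset. Fix the random choices of the method and run it on $\psi_\tau(\|Px\|)$. Its $Q$ queries and its output meet at most $Q+1$ balls. For every other centre $z$, the run on $f_z$ is identical and fails. Hence $(Q+1)(3\tau)^k\ge1/2$, which proves (b). □

## 6 Conclusion

The number of sign vectors for which the weak subgradient estimate fails controls the worst-case difficulty of Lipschitz minimization on a box, through the integer $k$ in (2). Polynomially many values give expected relative error $O(\sqrt{k/n})$, and this order is optimal for local queries when $k/\log n\to\infty$. In fixed dimension, $k$ is the exact exponent of $1/\varepsilon$.

The constants have not been optimized, and Theorem 3 is informative only for $n>4096k$. We have not determined the best constant in front of $\sqrt{k/n}$, the best error from polynomially many queries when $k=O(\log n)$, or whether the logarithm in Theorem 5 is necessary.
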